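# Near-maximal discriminability controls generalization error for bounded outcomes: minimax rates from test–retest ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data are often processed before anyone knows which questions they will be used to answer. Bridgeford et al. proposed choosing the pipeline with the highest *discriminability*, the probability that a measurement lies closer to its own retest than to a measurement of another item. They supported this with a Bayes error bound for a two-class model with additive noise. We prove a finite-sample guarantee that needs no parametric or additive noise model. We assume that replicates are conditionally i.i.d. given the item and have densities, and that the outcome is bounded and conditionally independent of them. Suppose that a pipeline falls short of the largest attainable discriminability by $\Delta$, and that the test–retest likelihood ratio is at most $K$, up to an explicit tail term. Then one learner, using $n$ labels and only comparisons of distances, comes within $O\big((K\Delta+K/n)^{1/3}\big)$ of the optimal squared error of the *raw* data, for every outcome. For binary classification the rate is $(K\Delta)^{1/4}+(K/n)^{1/6}$. Both rates are minimax optimal up to absolute constants. We also characterize the monotone rank statistics whose shortfall controls the increase in Bayes error uniformly over measurement models. Discriminability and fingerprinting are not among them, but the mean negative log rank of the retest is.

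## 1 Introduction

Since Spearman [2], test–retest reliability has been used to judge a measurement without reference to any outcome. Bridgeford et al. [1] turned this practice into a design principle. Their statistic, discriminability (`Discr`), uses only the ranks of pairwise distances, so it applies to images, networks and genomes alike. They recommended maximizing it over pipelines when the eventual questions are unknown. In brain imaging data, they found that the more discriminable pipelines usually show stronger associations with age and sex.

The theory behind this principle is much narrower than the principle itself. The theorem in [1] treats two classes under additive noise, and its bounding function involves both the task and the shape of the noise. Later work relates `Discr` to the intraclass correlation and to fingerprinting [3, 4]. Moreover, a bound on the Bayes error cannot explain why processing helps, because the raw data already have the smallest Bayes error. Removing accidental variation is useful because it makes learning from few labels possible. A justification of the principle must therefore bound the error of an actual learner.

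The closest general results concern contrastive learning, which also uses pairs of views of one item. The guarantees of Tosh et al. [5] require the two views to be nearly redundant for the label. Those of Lin and Mei [6] contain an additive term for the error that the views introduce into the task. Zhai et al. [7] and Johnson et al. [8] treat targets that are nearly invariant across views. These conditions fail when one measurement is a noisy guide to the outcome, as is typical in brain imaging. The results also rest on numerical scores or spectra, whereas `Discr` sees only an ordering. Li et al. [9] showed that a small excess contrastive loss implies a nearly optimal value of a retrieval criterion which, in our setting, equals `Discr`. We address the next step, from that criterion to prediction.

**We show that, for conditionally i.i.d. replicates with densities, a pipeline whose discriminability is close enough to the largest attainable value allows every bounded outcome of the item to be predicted nearly as well as the raw data permit.** The contributions are as follows.

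1. A generalization bound with one bounding function for all pipelines and all tasks. It depends on the measurement model only through a ceiling on reliability and the tail of one likelihood ratio (Theorem 1).
2. Matching lower bounds in the reliability shortfall, the sample size and the size of that ratio, even for learners that know the model (Theorem 4).
3. A necessary and sufficient condition for a monotone rank statistic to control the increase in Bayes error uniformly over models (Theorem 5).

## 2 Methods

### 2.1 Measurements, tasks and pipelines

**Assumption 1.** *A random item $\theta$ has raw measurements $X,X'$ in a standard Borel space. They are i.i.d. given $\theta$, with a density $p_\theta$ relative to their marginal law $\mu$. A* task *is an outcome $Y\in[-1,1]$ that is independent of the measurements given $\theta$.*

This assumption is in force throughout. The densities exist whenever the measurement laws have densities relative to a common σ-finite measure.

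Write $\eta(x)=\mathbb E[Y\mid X=x]$. Norms and inner products of functions refer to $\mu$. The excess squared error of a predictor $h$ over the best predictor from raw data is
$$\operatorname{MSE}(h)=\|h-\eta\|_2^2 .$$
For a binary task, $Y=\pm1$, a function $h$ with values in $[-1,1]$ defines the classifier that outputs $+1$ with probability $(1+h)/2$. Its error exceeds the Bayes error of the raw data by
$$\operatorname{Err}(h)=\tfrac12\int(|\eta|-\eta h)\,d\mu .$$

A *pipeline* is a measurable map $f$ together with a measurable dissimilarity $\delta$ on its outputs. From an *anchor* $x$, it orders all measurements $y$ by $\delta(f(x),f(y))$. Each measurement carries two independent uniform seeds. The pipeline may use the first, and the second only breaks ties. Write $\preceq_x$ for the resulting order, and set
$$R(x,y)=\mu\{z:z\preceq_x y\}.$$
For each $x$, the rank $R(x,\cdot)$ is uniform on $[0,1]$ under $\mu$.

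### 2.2 Rank statistics of reliability

**Definition 1 (Rank statistic).** *Let $U=R(X,X')$ be the rank of the retest. For a nonnegative, nonincreasing, integrable function $\phi$ on $(0,1]$, set $T_\phi=\mathbb E\,\phi(U)$.*

Discriminability is $D=1-\mathbb EU$. Fingerprinting accuracy against $k$ other items is $\mathbb E(1-U)^k$; see [11]. We also use the *log-discriminability*
$$\Lambda=\mathbb E\log(1/U)=\sum_{k\ge1}\frac1k\,\mathbb E(1-U)^k .$$
It is a harmonic sum of fingerprinting accuracies, and its first term is $D$.

### 2.3 Ceilings and resolution

The pair $(X,X')$ has density
$$L(x,y)=\mathbb E[p_\theta(x)p_\theta(y)]$$
relative to $\mu\otimes\mu$. By the Neyman–Pearson principle, ordering by decreasing $L(x,\cdot)$ maximizes every $T_\phi$ (see Lemma 7). We call the maxima $T_\phi^*$, $D^*$ and $\Lambda^*$ the *ceilings*. For $K\ge1$ define
$$\gamma_K=\min\{K(D^*-D),\ \Lambda^*-\Lambda\},\qquad 
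\tau_K=\int\Big(\int (L(x,y)-K)_+\,\mu(dy)\Big)^2\mu(dx).$$
The second entry of the minimum is omitted if $\Lambda^*=\infty$.

Only $\gamma_K$ depends on the pipeline. The tail $\tau_K$ vanishes if $L\le K$, and it always tends to zero as $K\to\infty$. One can read $K$ as the number of kinds of item that the raw data resolve. For example, $K$ equally likely and perfectly recognizable kinds give $L\in\{0,K\}$. Appending pure noise of any dimension changes neither $\tau_K$ nor the ceilings.

### 2.4 A learner that uses only ranks

Let $\psi(v)=\max(-1,\min(1,v))$ and $\Psi(v)=\int_0^v\psi$.

**Definition 2 (Ball learner).** *The input is a parameter $K\in[1,n]$, i.i.d. labeled items $(X_i,Y_i)_{i\le n}$, and independent unlabeled landmarks $A_1,\dots,A_n\sim\mu$. Each item is measured once.*

1. *For $1\le k<n$, let $C_{jk}$ be the set of points that come no later, from anchor $A_j$, than the $k$th nearest of the other landmarks. Let $C_{jn}$ be the whole space.*
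2. *For $w\in\mathbb R^{n\times n}$, set*
$$b_{jk}=\frac{\mathbb 1_{C_{jk}}}{k/n+1/K},\qquad F_w=\frac1n\sum_{j,k}w_{jk}b_{jk},\qquad \|w\|^2=\frac1n\sum_j\Big(\sum_k|w_{jk}|\Big)^2 .$$
3. *Choose $\hat w$ to minimize $\frac1n\sum_i\ell(F_w(X_i),Y_i)+\lambda\|w\|^2$, and return $\hat h=\psi(F_{\hat w})$.*

*For regression take $\ell(v,y)=\Psi(v)-yv$ and $\lambda=(K/n)^{2/3}$. For classification take $\ell(v,y)=-y\psi(v)$ and $\lambda=(K/n)^{5/6}$.*

The regression version is a convex program. It combines landmark features [10], the matching loss of [13] and the exclusive lasso penalty [14].

## 3 Results

### 3.1 Near-maximal discriminability bounds the generalization error

**Theorem 1.** *Under Assumption 1, for every pipeline, every task and all $1\le K\le n$, the regression learner satisfies*
$$\mathbb E\operatorname{MSE}(\hat h)\le 14\,(\gamma_K+\tau_K)^{1/3}+140\,(K/n)^{1/3}.$$
*For every binary task, the classification learner satisfies*
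$$\mathbb E\operatorname{Err}(\hat h)\le \tfrac32\,(\gamma_K+\tau_K)^{1/4}+12\,(K/n)^{1/6}.$$

Appendices A and B contain the proof. If $L\le K$, the regression bound has order at most $\big(K(D^*-D+1/n)\big)^{1/3}$, so a shortfall in discriminability enters in the same way as a shortage of labels. In any fixed model, if $D\to D^*$, $n\to\infty$ and $K\to\infty$ slowly enough, then both excess errors vanish uniformly over tasks.

The proof has three steps. First, near the ceiling, the law of a retest is close to a mixture of balls around the first measurement. Second, a residual that averages to zero on all balls therefore has almost no test–retest covariance. Third, by Spearman's attenuation argument, such a residual is almost uncorrelated with every outcome. The same steps bound the Bayes error.

**Corollary 2.** *If $\Lambda^*<\infty$, then for every binary task the Bayes error from $f(X)$ exceeds that from $X$ by at most $(\Lambda^*-\Lambda)^{1/4}$. In any model, the two Bayes errors are equal if $D=D^*$.*

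Theorem 1 also covers the selection procedure used in [1].

**Corollary 3.** *Among $M$ fixed pipelines with discriminabilities $D_1,\dots,D_M$, select the one with the highest sample `Discr` on $m\ge2$ further items, each measured twice. Then Theorem 1 holds for the selected pipeline with $\gamma_K$ replaced by*
$$K\Big(D^*-\max_iD_i+\sqrt{\log M/(m-1)}\Big).$$

### 3.2 No learner has better worst-case rates

**Theorem 4.** *Let $4\le K\le n$ and $0\le\gamma\le1$. Let $\mathcal C$ be the class of models and pipelines with*
$$K(D^*-D)\le\gamma,\qquad \Lambda^*-\Lambda\le\gamma,\qquad \tau_K\le K/n .$$
*Allow all learners that know the model and the pipeline, and that see $n$ labeled items and the new item through the pipeline. Then, up to absolute constants,*
$$\sup_{\mathcal C}\ \inf_{\hat h}\ \sup_{\text{tasks}}\mathbb E\operatorname{MSE}(\hat h)\asymp(\gamma+K/n)^{1/3},$$
$$\sup_{\mathcal C}\ \inf_{\hat h}\ \sup_{\text{binary tasks}}\mathbb E\operatorname{Err}(\hat h)\asymp\gamma^{1/4}+(K/n)^{1/6}.$$
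*The same holds if either one of the first two constraints is dropped.*

The proof is in Appendix C. Thus all four exponents are sharp, and so is the factor $K$ in front of $D^*-D$. In this worst-case sense, knowing the entire measurement model is worth only a constant factor over knowing the ranks of distances.

### 3.3 Which reliability statistics work uniformly over models

Call $\phi$ *universal* if for every $\varepsilon>0$ there is a $\kappa>0$ with the following property. In every model with $T^*_\phi<\infty$, every pipeline with $T_\phi^*-T_\phi\le\kappa$ raises the Bayes error of every binary task by at most $\varepsilon$.

**Theorem 5.** *A function $\phi$ as in Definition 1 is universal if and only if*
$$\nu(z):=\inf_{0<u\le1/z}\big[\phi(u)-\phi(zu)\big]>0\quad\text{for every }z>1 .$$
*In that case, whenever $T^*_\phi<\infty$, Theorem 1 holds with $\gamma_K$ replaced by $\varepsilon+2(T_\phi^*-T_\phi)/\nu(1+\varepsilon)$, for any $\varepsilon>0$.*

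The proof is in Appendix D. The condition forces $\phi(u)$ to grow at least as fast as a multiple of $\log(1/u)$ as $u\to0$. Hence neither discriminability nor fingerprinting against a fixed number of items is universal. Log-discriminability is universal, and it has the slowest possible order of growth.

### 3.4 Euclidean pipelines approach the ceilings

The ceilings allow arbitrary dissimilarities, whereas the experiments in [1] use Euclidean distance. The two choices give the same suprema, as shown in Appendix E.

**Proposition 6.** *$D^*$ and $\Lambda^*$ are the suprema of $D$ and $\Lambda$ over possibly randomized pipelines into finite-dimensional spaces with Euclidean distance.*

## 4 Discussion

These results identify the sense in which reliability implies usefulness. The quantity that matters is the gap between a pipeline's reliability and the ceiling set by the raw data. A value near one is not enough. When items are easy to identify, a pipeline can discard a whole trait at almost no cost in `Discr`, as the tagged model in Appendix C shows. The logarithm repairs this, because halving the rank of the retest earns the same reward at every scale.

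Several ingredients have precedents. Lemma 7 is a stability form of the Hardy–Littlewood rearrangement inequality, in the spirit of [15, 16]. For `Discr` it is close to the passage from ranking regret to probability estimation in [17]. The quantity $\Lambda^*-1$ is the average, over anchors, of the channel simulation divergence of [12]. Arguing through residuals that are orthogonal to a class of tests is standard in work on multiaccuracy [18]. The theory of similarity functions [10] assumes that a similarity is good for the task at hand. Here one label-free condition makes it good for all tasks.

**Limitations.** The ceilings are unknown in practice. The bounds therefore order pipelines without certifying that any candidate is good enough, and a better bound does not imply a smaller error on each task. The resolution $K$ can be exponential in the number of independent reliable traits. The constants are not optimized, and the classification objective is not convex. Session effects that break the conditional i.i.d. structure are not covered. The density assumption cannot simply be removed either. If a continuous identifier is measured without error, a pipeline that keeps only the identifier has $D=1$ and loses every trait independent of it.

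**Conclusion.** Under Assumption 1, driving discriminability toward its ceiling prepares data for all bounded outcomes at once, at worst-case rates that cannot be improved. For highly identifiable data, the theory favors averaging the logarithm of the retest's rank.

## Appendix A. From Ranks to Retests.

Define population balls and their normalized indicators by
$$C(x,u)=\{y:R(x,y)\le u\},\qquad b_{x,u}=\frac{\mathbb 1_{C(x,u)}}{u+1/K}.$$
For an anchor $x$ and a level $t>0$, set
$$E_t=\{y:L(x,y)>t\},\qquad S=S_x(t)=\mu(E_t),\qquad a=a_x(t)=\mu\big(E_t\setminus C(x,S)\big).$$
The sets $E_t$ and $C(x,S)$ have equal mass. Hence $\mu(C(x,S)\setminus E_t)=a$ and $a\le\min(S,1-S)$. Also $\int_0^\infty S\,dt=1$ for almost every $x$. Put
$$\Gamma_K=\int\Big(\int_0^Ka_x(t)\,dt\Big)^2\mu(dx).$$

**Lemma 7.** *Ordering by decreasing $L$ maximizes $T_\phi$, with*
$$T^*_\phi=\int\!\!\int_0^\infty\!\!\int_0^{S}\phi(u)\,du\,dt\,\mu(dx).\tag{1}$$
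*If this is finite, every pipeline satisfies*
$$T^*_\phi-T_\phi\ge\int\!\!\int_0^\infty\!\!\int_0^{a}[\phi(S-v)-\phi(S+v)]\,dv\,dt\,\mu(dx).\tag{2}$$
*In particular, $\Gamma_K\le\gamma_K$.*

*Proof.* Since $L=\int_0^\infty\mathbb 1_{E_t}\,dt$,
$$T_\phi=\int\!\!\int_0^\infty\!\!\int_{E_t}\phi(R(x,y))\,\mu(dy)\,dt\,\mu(dx).$$
Recall that $R(x,\cdot)$ is uniform and $\phi$ is nonincreasing. The integral of $\phi(R)$ over $C(x,S)$ is therefore $\int_0^S\phi$. Its integral over $C(x,S)\setminus E_t$ is at least $\int_{S-a}^S\phi$, and over $E_t\setminus C(x,S)$ at most $\int_S^{S+a}\phi$. When the order is by decreasing $L$, each $E_t$ is an initial segment and $a=0$. This proves (1) and (2).

For $\phi(u)=1-u$, the inner integral in (2) equals $a^2$. For $\phi(u)=\log(1/u)$ it is at least $a^2/S$, because $\log\frac{S+v}{S-v}\ge 2v/S$. With the convention $0/0=0$, Cauchy–Schwarz gives
$$\Big(\int_0^Ka\,dt\Big)^2\le K\int_0^\infty a^2\,dt,\qquad \Big(\int_0^Ka\,dt\Big)^2\le\int_0^\infty \frac{a^2}{S}\,dt\int_0^\infty S\,dt .$$
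Integrating over $x$ yields $\Gamma_K\le\gamma_K$. ∎

For the rest of Appendices A and B, let
$$\beta=2\sqrt{\Gamma_K}+\sqrt{\tau_K}\ \le\ \sqrt{5(\Gamma_K+\tau_K)}.\tag{3}$$
For a bounded function $s$, define $\mathcal Ms(x)=\sup_{0\le u\le1}|\langle s,b_{x,u}\rangle|$. By continuity in $u$, the supremum may be taken over rationals.

**Lemma 8.** *For every task and every measurable $s$ with $|s|\le c$,*
$$\langle s,\eta\rangle^2\le\|s\|_2\,\big(2\|\mathcal Ms\|_2+c\beta\big).$$

*Proof.* Conditional independence gives $\langle s,\eta\rangle=\mathbb E\big[\mathbb E[s(X)\mid\theta]\,\mathbb E[Y\mid\theta]\big]$. As $|Y|\le1$,
$$\langle s,\eta\rangle^2\le\mathbb E\big[\mathbb E[s(X)\mid\theta]^2\big]=\mathbb E[s(X)s(X')]=\int s(x)\,\langle s,L(x,\cdot)\rangle\,\mu(dx).\tag{4}$$
Approximate $L(x,\cdot)$ by the mixture of balls
$$\tilde L(x,\cdot)=\int_0^K\mathbb 1_{C(x,S)}\,dt=\int_0^K(S+1/K)\,b_{x,S}\,dt .$$
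The weights $S+1/K$ integrate to at most $2$, so $|\langle s,\tilde L(x,\cdot)\rangle|\le2\mathcal Ms(x)$. Since $\min(L,K)=\int_0^K\mathbb 1_{E_t}\,dt$,
$$e(x):=\|L(x,\cdot)-\tilde L(x,\cdot)\|_1\le2\int_0^Ka\,dt+\int(L(x,y)-K)_+\,\mu(dy).$$
Thus $\|e\|_2\le\beta$. The right side of (4) is at most $\int|s|\,(2\mathcal Ms+ce)\,d\mu$, and Cauchy–Schwarz finishes the proof. ∎

*Proof of Corollary 2.* Let $h=\mathbb E[\operatorname{sgn}\eta(X)\mid f(X)]$ and $s=\operatorname{sgn}\eta-h$. Each ball depends on its argument only through the pipeline output and the independent tie-breaking seed. Hence $\mathcal Ms=0$. Also $|s|\le2$ and $\|s\|_2\le1$. Lemma 8 gives $\operatorname{Err}(h)=\frac12\langle s,\eta\rangle\le\sqrt{\beta/2}$. Letting $K\to\infty$,
$$\operatorname{Err}(h)\le\sup_K\Gamma_K^{1/4}.\tag{5}$$
Both claims now follow from Lemma 7. ∎

## Appendix B. The Generalization Bound.

### B.1 Approximation by population balls

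For $B>0$, let $\mathcal G_B$ be the convex hull of the functions
$$F=\int\alpha(x)\,b_{x,u(x)}\,\mu(dx),\tag{6}$$
where $u(\cdot)\in[0,1]$ is measurable and $\|\alpha\|_2\le B$. These functions are bounded by $KB$. For bounded $s$, choosing $u(x)$ nearly optimal and applying Cauchy–Schwarz shows that
$$\sup_{F\in\mathcal G_B}\langle s,F\rangle=B\|\mathcal Ms\|_2 .\tag{7}$$

Let $\mathcal E(F)=\int(\Psi(F)-\eta F+\eta^2/2)\,d\mu$. Up to an additive constant, this is the expected regression loss. It is convex, and $2$-Lipschitz in $L^1$. With $s=\eta-\psi(F)$, checking the cases $|F|\le1$ and $|F|>1$ gives
$$\mathcal E(F)=\int\Big(\frac{s^2}2+|s||F-\psi(F)|\Big)d\mu,\qquad 
\langle s,\eta-F\rangle=\int\big(s^2+|s||F-\psi(F)|\big)\,d\mu.\tag{8}$$
In particular, $\operatorname{MSE}(\psi(F))\le2\mathcal E(F)$.

**Lemma 9.** *For every task,*
$$\inf_{F\in\mathcal G_B}\|F-\eta\|_1\le\sqrt\beta+\frac1{2B},\qquad \inf_{F\in\mathcal G_B}\mathcal E(F)\le4\beta^{2/3}+\frac1{B^2}.$$

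*Proof.* By Hahn–Banach duality, (7) and Lemma 8, the first infimum equals
$$\sup_{|s|\le1}\big[\langle s,\eta\rangle-B\|\mathcal Ms\|_2\big]\le\sup_{z\ge0}\big[\sqrt{2z+\beta}-Bz\big]\le\sqrt\beta+\frac1{2B}.$$

For the second, the continuous convex functional $\mathcal E$ attains its minimum at some $F_0$ in the $L^2$ closure of the bounded convex set $\mathcal G_B$. Put $s=\eta-\psi(F_0)$ and $z=\|\mathcal Ms\|_2$, and note that $|s|\le2$. The derivative of $\mathcal E$ at $F_0$ is $-s$. First-order optimality and (7) therefore give $\langle s,F_0\rangle=Bz$.

Let $G=\langle s,\eta-F_0\rangle$. By (8), $G\ge\mathcal E(F_0)$ and $G\ge\|s\|_2^2$. Lemma 8 yields
$$G\le\sqrt{2\|s\|_2z}+\sqrt{2\beta\|s\|_2}-Bz\le\frac{\|s\|_2}{2B}+\sqrt{2\beta\|s\|_2}\le\frac{\sqrt G}{2B}+\sqrt{2\beta}\,G^{1/4}.$$
One of the last two terms is at least $G/2$. Hence $G\le B^{-2}$ or $G\le4\beta^{2/3}$. ∎

### B.2 Passing to the sample

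Let $u_{jk}=\mu(C_{jk})$, with $C_{j0}=\emptyset$. Given $A_j$, and for $0<k<n$, this is the $k$th order statistic of $n-1$ uniform variables. So for all $0\le k\le n$ it has mean $k/n$ and variance at most $k/n^2$.

**Lemma 10.** *For each $F\in\mathcal G_B$ there is a $w$, depending only on the landmarks, such that*
$$\mathbb E\|w\|^2\le B^2,\qquad \mathbb E\|F_w-F\|_1\le2B\sqrt{K/n}.$$

*Proof.* By convexity we may take $F$ of the form (6). Let
$$F_1=\frac1n\sum_j\alpha(A_j)\,b_{A_j,u(A_j)},$$
an average of i.i.d. functions with mean $F$. Since $\|b_{x,u}\|_2^2=u/(u+1/K)^2\le K/4$, we have $\mathbb E\|F_1-F\|_1\le\frac B2\sqrt{K/n}$.

For each $j$, put $u=u(A_j)$ and $k=\lfloor nu\rfloor$, and replace $b_{A_j,u}$ by $\mathbb 1_{C_{jk}}/(u+1/K)$. The replacement is either zero or $b_{jk}$ times a factor in $[0,1]$. The resulting function is therefore some $F_w$ with $\mathbb E\|w\|^2\le B^2$.

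Up to a null set, $C_{jk}=C(A_j,u_{jk})$. Given $A_j$, the expected $L^1$ cost of the replacement is thus
$$\frac{\mathbb E[\,|u_{jk}-u|\mid A_j]}{u+1/K}\le\frac{\sqrt{u/n}+1/n}{u+1/K}\le\frac12\sqrt{\frac Kn}+\frac Kn\le\frac32\sqrt{\frac Kn}.$$
As $\mathbb E|\alpha(A_j)|\le B$, the claim follows. ∎

**Lemma 11.** *Suppose each $\ell(\cdot,y)$ is $c$-Lipschitz. Let $Q(w)$ be the expected loss of $F_w$ on a new item, given the landmarks. For every $w_0$ depending only on the landmarks,*
$$\mathbb EQ(\hat w)\le\mathbb E\big[Q(w_0)+\lambda\|w_0\|^2\big]+\frac{16c^2K}{\lambda n}.$$

*Proof.* Let $\epsilon_i$ be independent fair signs, and set
$$V^2=\frac1n\sum_j\max_k\Big(\frac1n\sum_i\epsilon_ib_{jk}(X_i)\Big)^2 .$$
By Cauchy–Schwarz, $\frac1n\sum_i\epsilon_iF_w(X_i)\le\|w\|V$.

Fix $j$ and let $N_k=\frac1n\sum_i\epsilon_i\mathbb 1_{C_{jk}}(X_i)$. The balls are nested, so $N_k$ is a martingale in $k$ given all the points. Doob's inequality gives $\mathbb E\max_{k\le m}N_k^2\le4m/n^2$. Group the indices $k$ by the integer $r\ge0$ for which $2^r\le 1+Kk/n<2^{r+1}$. This gives
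$$\mathbb EV^2\le\sum_{r\ge0}\frac{K^2}{4^r}\cdot\frac{4\cdot2^{r+1}}{Kn}=\frac{16K}n .$$

Write $Q_n$ for the empirical loss. By the definition of $\hat w$,
$$Q(\hat w)\le Q_n(w_0)+\lambda\|w_0\|^2+\sup_w\big[Q(w)-Q_n(w)-\lambda\|w\|^2\big].$$
Symmetrization, with the penalty split equally between the sample and its copy, bounds the mean of the supremum by
$$\mathbb E\sup_w\Big[\frac2n\sum_i\epsilon_i\,\ell(F_w(X_i),Y_i)-\lambda\|w\|^2\Big].$$
We use the contraction inequality with an offset [19]. For $c$-Lipschitz maps $\chi_i$ and arbitrary functions $H$ and $v_i$, it states that
$$\mathbb E\sup_w\Big[H(w)+\sum_i\epsilon_i\chi_i(v_i(w))\Big]\le\mathbb E\sup_w\Big[H(w)+c\sum_i\epsilon_iv_i(w)\Big].$$
The mean of the supremum is therefore at most $\mathbb E\sup_w[2c\|w\|V-\lambda\|w\|^2]\le c^2\,\mathbb EV^2/\lambda$. Finally, $\mathbb EQ_n(w_0)=\mathbb EQ(w_0)$. ∎

### B.3 Proofs of Theorem 1 and Corollary 3

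*Proof of Theorem 1.* Put $\rho=(K/n)^{1/6}\le1$ and $B=1/\rho$. In each case we take $F\in\mathcal G_B$ arbitrarily close to the infimum in Lemma 9, and then $w$ from Lemma 10.

For regression, use Lemma 11 with $c=2$, $\lambda=\rho^4$ and $w_0=w$:
$$\mathbb E\,\mathcal E(F_{\hat w})\le(4\beta^{2/3}+\rho^2)+4\rho^2+\rho^2+64\rho^2 .$$
Thus $\mathbb E\operatorname{MSE}(\hat h)\le8\beta^{2/3}+140\rho^2$.

For classification, we use the pointwise inequality
$$|\eta|-\eta\,\psi(v/\rho)\le2\rho+2|v-\eta|.$$
To check it, suppose by symmetry that $\eta\ge0$. If $v\ge\rho$, the left side is zero. Otherwise it is at most $2\eta\le2\rho+2|v-\eta|$. Now use Lemma 11 with $c=1$, $\lambda=\rho^5$ and $w_0=w/\rho$:
$$2\,\mathbb E\operatorname{Err}(\hat h)\le2\rho+2\big(\sqrt\beta+\rho/2+2\rho^2\big)+\rho+16\rho\le2\sqrt\beta+24\rho .$$

We have $8\cdot5^{1/3}<14$ and $5^{1/4}<3/2$. By (3), the theorem therefore holds with $\Gamma_K$ in place of $\gamma_K$. Lemma 7 completes the proof. ∎

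*Proof of Corollary 3.* With ties broken by the seeds, the sample `Discr` $\hat D_i$ is a U-statistic of degree two in the items. Its kernel lies in $[0,1]$ and has mean $D_i$. Hoeffding's bound [20] states that $\mathbb E e^{t(\hat D_i-D_i)}\le e^{t^2/(8\lfloor m/2\rfloor)}$. Hence
$$\mathbb E\max_i(\hat D_i-D_i)\le\sqrt{\log M/(m-1)}.$$
If $\hat\imath$ is the selected index, then $\mathbb E\hat D_{\hat\imath}\ge\max_iD_i$. So $\max_iD_i-\mathbb ED_{\hat\imath}$ obeys the same bound. Apply Theorem 1 conditionally on the selection, and then Jensen's inequality. ∎

## Appendix C. Lower Bounds.

The upper bounds in Theorem 4 follow from Theorem 1, since a learner that knows the model can simulate landmarks. For the lower bounds we give one construction for the terms in $K/n$ and one for the terms in $\gamma$. Both satisfy all three constraints defining $\mathcal C$. The tasks ignore the seeds, which we omit from the notation.

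### C.1 The cost of few labels

Let $q=\lceil8(n/K)^{1/3}\rceil$, and let $N$ be a power of two in $(Kq/4,Kq/2]$. Then $N>q\ge8$. Fix a subset $J$ of the field $\mathbb F_N$ with $|J|=q$.

An item is a uniform pair $\theta=(j,v)\in J\times\mathbb F_N$. Its measurement is a uniform polynomial $x$ over $\mathbb F_N$ of degree at most two with $x(j)=v$. Then $\mu$ is uniform on all $N^3$ polynomials of degree at most two, and
$$L(x,y)=\frac Nq\,\#\{j\in J:x(j)=y(j)\}.$$
Distinct polynomials agree at no more than two points, so $L\le K$ off the diagonal. On the diagonal $L=N$. Hence $\tau_K\le N^{-4}\le q^{-3}\le K/n$. The pipeline keeps $x$ and orders by decreasing $L$, so both shortfalls are zero.

We use a hypercube argument in the style of Assouad [21]. Draw independent fair signs $\sigma_\theta$, and take the binary task with $\mathbb E[Y\mid\theta]=\sigma_\theta/2$. Then
$$\eta(x)=\frac1{2q}\sum_{j\in J}\sigma_{j,x(j)} .$$
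Averaging over the signs, $\mathbb E\|\eta\|_2^2=1/(4q)$. A sum of $q$ fair signs has fourth moment at most $3q^2$, so Hölder's inequality gives $\mathbb E\|\eta\|_1\ge1/\sqrt{12q}$.

Let $\bar\sigma_\theta$ and $\bar\eta$ be the posterior means given the labeled sample. Fix $\theta$ and all other signs, and let $p_\pm$ be the two possible densities of the sample. The posterior mean of $\sigma_\theta$ is then $(p_+-p_-)/(p_++p_-)$. Its second moment is
$$\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\int\big(\sqrt{p_+}-\sqrt{p_-}\big)^2\le\frac n{2Nq^2}\le\frac1{256}.$$
The middle inequality uses subadditivity of the squared Hellinger distance. In one observation, flipping $\sigma_\theta$ matters only on a set of $\mu$-mass $1/N$. There it moves each of the two label probabilities by $1/(2q)$, within $[1/4,3/4]$.

By Jensen's inequality, $\mathbb E\bar\sigma_\theta^2\le1/256$ and $\mathbb E(\sum_\theta\bar\sigma_\theta)^2\le qN$. The values $x(j)$ are uniform and pairwise independent under $\mu$. Consequently
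$$\mathbb E\|\bar\eta\|_2^2\le\frac1{4q^2}\,\mathbb E\Big[\frac1N\sum_\theta\bar\sigma_\theta^2+\Big(\frac1N\sum_\theta\bar\sigma_\theta\Big)^2\Big]\le\frac1{4q}\Big(\frac1{256}+\frac18\Big)\le\frac1{24q}.$$
On average over the tasks, every learner therefore has
$$\mathbb E\operatorname{MSE}\ge\frac1{4q}-\frac1{24q},\qquad \mathbb E\operatorname{Err}\ge\frac12\Big(\frac1{\sqrt{12q}}-\frac1{\sqrt{24q}}\Big).$$
Since $q\le9(n/K)^{1/3}$, these have orders $(K/n)^{1/3}$ and $(K/n)^{1/6}$.

### C.2 The cost of a reliability shortfall

Fix $0<r\le1/3$ and $0<\varepsilon\le1/4$. An item consists of independent fair signs $\xi,\sigma$ and an independent uniform angle $\omega$. Let $g(\xi)=1+\xi/2$.

With probability $1-rg(\xi)$, the measurement is the *symbol* $\xi$. Otherwise it is a *reading* $(Z,W)$, whose two parts are conditionally independent. The angle $Z$ has density $1+\frac13\operatorname{sgn}\cos(z-\omega)$ relative to the uniform law, and the sign $W$ has mean $\varepsilon\sigma$.

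Under $\mu$, readings have total mass $r$ and are uniform. The symbol $+1$ has mass $m=\frac12(1-\frac32r)\ge\frac14$. Direct calculation gives
$$L(\xi,\xi')=2\cdot\mathbb 1\{\xi=\xi'\},\qquad L(\xi,(Z,W))=g(\xi),$$
$$L\big((Z,W),(Z',W')\big)=\frac54\Big(1+\frac{1-2d}9\Big)(1+\varepsilon^2WW'),$$
where $\pi d$ is the angular distance between $Z$ and $Z'$. The last expression lies strictly between $1/2$ and $3/2$.

The pipeline deletes $W$. It orders by decreasing $\bar L$, where $\bar L$ is $L$ without the factor $1+\varepsilon^2WW'$. The task $Y=\sigma$ is independent of the pipeline output, while $\eta=\varepsilon W$ on readings and $\eta=0$ on symbols. Every predictor based on the pipeline thus has
$$\operatorname{MSE}\ge r\varepsilon^2,\qquad\operatorname{Err}=r\varepsilon/2.\tag{9}$$

Let $U^*$ be the rank of the retest in the optimal order. From a symbol anchor, the two orders coincide. From a reading anchor, both list the symbol $+1$, then the readings, then the symbol $-1$. Therefore
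$$U=U^*\quad\text{unless both lie in }[m,m+r].\tag{10}$$

For independent $y,y'\sim\mu$, the discriminability at anchor $x$ is $\mathbb E[L(x,y)\mathbb 1\{y\preceq_xy'\}]$. Its ceiling is $\frac12\mathbb E\max(L(x,y),L(x,y'))$. By symmetry in $y$ and $y'$, the difference equals
$$\mathbb E\big[(L(x,y')-L(x,y))_+\,\mathbb 1\{y\preceq_xy'\}\big].$$
Only triples of readings contribute. For these, $d$ is uniform on $[0,1]$, $\bar L$ has slope $-5/18$ in $d$, and $|L-\bar L|\le25\varepsilon^2/18$. So the integrand is at most $3\varepsilon^2$, and it vanishes unless $0\le d'-d\le10\varepsilon^2$. It follows that $D^*-D\le30r^3\varepsilon^4$.

The function $G(u)=\mathbb P(U^*\le u)-\mathbb P(U\le u)$ is nonnegative by Lemma 7. It vanishes for $u<1/4$ by (10). Hence
$$\Lambda^*-\Lambda=\int_0^1\frac{G(u)}u\,du\le4\int_0^1G(u)\,du=4(D^*-D)\le120r^3\varepsilon^4 .$$

Now give each item an independent uniform *tag* in $\{1,\dots,N\}$, which is measured exactly and kept by the pipeline. This multiplies $L$ and $\bar L$ by $N\cdot\mathbb 1\{\text{tags agree}\}$, and divides $U$ and $U^*$ by $N$. Thus $D^*-D$ is divided by $N$, while $\Lambda^*-\Lambda$ and (9) are unchanged. With $N=\lfloor K/2\rfloor\ge K/4$, we get $L\le K$, so $\tau_K=0$, and
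$$\max\{K(D^*-D),\ \Lambda^*-\Lambda\}\le120r^3\varepsilon^4 .$$

For $\gamma>0$, the right side is at most $\gamma$ for both choices
$$(r,\varepsilon)=\big(\gamma^{1/3}/3,\ 1/4\big)\qquad\text{and}\qquad(r,\varepsilon)=\big(1/3,\ \gamma^{1/4}/4\big).$$
By (9), the first gives $\operatorname{MSE}\ge\gamma^{1/3}/48$, and the second gives $\operatorname{Err}=\gamma^{1/4}/24$. Together with C.1, this proves Theorem 4. ∎

## Appendix D. Universal Rank Statistics.

*Proof of Theorem 5.* Suppose $\nu(z)>0$ for all $z>1$, and fix $\varepsilon>0$. Consider a level $t$ with $a>\varepsilon S$. For $a/2\le v<a$ we have $(1+\varepsilon)(S-v)\le S+v\le1$. The inner integral in (2) is therefore at least $a\,\nu(1+\varepsilon)/2$.

The remaining levels contribute at most $\varepsilon$ to $\int_0^\infty a\,dt$. Since $\int_0^\infty a\,dt\le1$, for every $K$ we get
$$\Gamma_K\le\int\!\!\int_0^\infty a\,dt\,\mu(dx)\le\varepsilon+\frac{2(T_\phi^*-T_\phi)}{\nu(1+\varepsilon)} .$$
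Universality follows from (5). The statement about Theorem 1 follows because its proof used $\gamma_K$ only as an upper bound for $\Gamma_K$.

Conversely, suppose $\phi(u_k)-\phi(zu_k)\to0$ for some $z>1$ and some $u_k\in(0,1/z]$. Passing to a subsequence, we may assume that $u_k\to u_0$.

*Case $u_0=0$.* Use the model of C.2 with $\varepsilon=1/4$, and fix $r$ so small that $(m+r)/m<z$. Give it $N_k=\lfloor m/u_k\rfloor$ tags. For large $k$, the interval $[m/N_k,(m+r)/N_k]$ lies inside $[u_k,zu_k]$. By (10),
$$T_\phi^*-T_\phi\le\phi(u_k)-\phi(zu_k)\to0 .$$
By (9), the pipeline raises the Bayes error by the constant $r/8$.

*Case $u_0>0$.* Monotonicity forces $\phi$ to be constant on $(u_0,zu_0)$. Choose $p$ in this interval. Modify the untagged model of C.2 by omitting $Z$ and taking $\mathbb P(\xi=1)=p$.

From a reading anchor, $L$ equals $g(\pm1)/\mathbb Eg$ at the symbols and $(1+\varepsilon^2WW')\,\mathbb Eg^2/(\mathbb Eg)^2$ at readings. We have $1/2<\mathbb Eg^2/\mathbb Eg<3/2$. For small $\varepsilon$, both orders therefore still place the readings between the two symbols.

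Thus (10) holds with the interval that starts at $p(1-\frac32r)$ and has length $r\,\mathbb Eg$. For small $r$, this interval lies inside $(u_0,zu_0)$. Then $T_\phi=T_\phi^*$, although the Bayes error rises by $r\varepsilon\,\mathbb Eg/2>0$.

Each of these models has bounded $L$, so $T_\phi^*<\infty$. In both cases $\phi$ is not universal. ∎

## Appendix E. Euclidean Pipelines.

*Proof of Proposition 6.* Let $\phi(u)$ be $1-u$ or $\log(1/u)$. Take increasing finite partitions that generate the σ-field of the measurement without its seeds. Let $L_k$ be the average of $L$ over pairs of cells of the $k$th partition. Let $U_k$ be the rank of the retest when ordering by decreasing $L_k$.

Then $\mathbb E\phi(U_k)$ is the ceiling of the model that records only the cell. By martingale convergence, $L_k\to L$ almost everywhere. Formula (1) and Fatou's lemma give $\liminf_k\mathbb E\phi(U_k)\ge T_\phi^*$.

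The finite matrix $L_k$ is the Gram matrix of the cell averages of $p_\theta$. So $L_k(x,y)=v(x)^\top v(y)$ for a finite-dimensional map $v$ with finitely many values. Let $c=\max|v|^2$. Use the first seed to draw a uniform standard basis vector $e(x)$ of $\mathbb R^N$, and set
$$f(x)=\Big(v(x),\ \sqrt{c-|v(x)|^2}\;e(x)\Big).$$
Whenever $e(x)\ne e(y)$, we have $|f(x)-f(y)|^2=2c-2L_k(x,y)$.

Hence $U\le U_k+1/N$ on the event $e(X)\neq e(X')$. This event is independent of $U_k$ and has probability $1-1/N$. Consequently
$$T_\phi\ge(1-1/N)\,\mathbb E\,\phi\big(\min(1,U_k+1/N)\big).$$
Let $N\to\infty$, using monotone convergence, and then let $k\to\infty$. ∎
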